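\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}[theorem]{\textbf{Definition}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\qed}{\phantom{.} \hfill $\square$ \par \vspace{0.15cm}}

\begin{document}

\title{Improving the Bravyi-Terhal Exponent for Abelian 2BGA Codes of Weight at Least Five with Few Logical Qubits}
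\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Abelian Two-Block Group Algebra (2BGA) code of length $2n$ and check weight $w$ is local on a quotient of $\Z^{w-2}$, so the Bravyi-Terhal bound for arbitrary boundary conditions limits its distance to $O(n^{1-1/(w-2)})$. For $w=4$ the toric code attains this bound with two logical qubits. We show that it has no analogue in higher weight. For fixed $w\geq5$, every such code with $0<k=o(\log n)$ logical qubits has distance at most $n^{1-1/(w-2-\eta)+o(1)}$ for an explicit $\eta>0$, whatever its boundary conditions. When both blocks have even weight, the condition on $k$ can be relaxed to $k=n^{o(1)}$, and dropped if $n$ is odd. For random Generalised Bicycle codes with $n$ prime and fixed even block weights $w_a,w_b$, with high probability the dimension $w-2$ can be replaced by $\frac{w_a-1}{\lfloor\log_2w_a\rfloor}+\frac{w_b-1}{\lfloor\log_2w_b\rfloor}$, at the cost of a polylogarithmic factor. For two blocks of weight four, this lowers the exponent from $5/6$ to $2/3$. The proof builds sparse logical operators from Hamming codes and the Frobenius map.
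\end{abstract}


\section{Introduction}

\subsection{Motivations}

Abelian 2BGA codes \cite{LP24} are the CSS codes defined by two elements $a,b$ of the algebra $\F_2[G]$ of a finite abelian group. They include the Generalised Bicycle codes \cite{KP13}, for which $G$ is cyclic, the Bivariate Bicycle codes \cite{BCG24}, and the toric code. Throughout, $n$ is the order of $G$, the weights of $a$ and $b$ are $w_a\geq w_b$, and $w=w_a+w_b$ is the check weight. The parameters of the code are $[[2n,k,d]]$.

Arnault, Gaborit, Rozendaal, Saussay and Z\'emor \cite{AGRSZ25} laid out these codes on quotients $\Z^D/\Lambda$ with $D=w-2$. In their picture the checks always have the same shape, and choosing a code with given block weights amounts to choosing the boundary conditions $\Lambda$. By extending the Bravyi-Terhal bound \cite{BT09} to every $\Lambda$, they proved that for fixed $w$,
\begin{equation}
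\label{eq:BT}
d=O\big(n^{1-1/D}\big),\qquad D=w-2.
\end{equation}

For $w=4$, the toric code meets \eqref{eq:BT} with $k=2$. This suggests the following question. \emph{In higher weight, can the boundary conditions be chosen so that a code with a bounded number of logical qubits meets \eqref{eq:BT}?} One might expect a positive answer. Giving up logical qubits usually helps the distance, and a generic lattice $\Lambda$ has no preferred direction along which a light logical operator could close up. We prove that the answer is negative for every $w\geq5$. Any family of weight $w\geq5$ that reaches the exponent in \eqref{eq:BT} must encode $\Omega(\log n)$ qubits.

\subsection{Previous results}

Bravyi and Terhal \cite{BT09} showed that a local stabilizer code on a cubic lattice of side $L$ has a non-trivial logical operator inside a slab of bounded thickness, whence $d=O(L^{D-1})$. Wang and Pryadko \cite{WP22} applied this result to Generalised Bicycle codes, with $D\leq w-1$ in general and $D\leq w-2$ in some cases. The bound \eqref{eq:BT} of \cite{AGRSZ25} covers all Abelian 2BGA codes, with an explicit constant. More recently, Hopkin, Albert and Williamson \cite{HAW26} described these codes as compactifications of hypergraph product fracton models, and also bounded their distance through locality in at most $w-2$ dimensions. Lu, Fu and Liu \cite{LFL26} studied an intrinsic notion of dimension that applies to group algebra codes. To our knowledge, \eqref{eq:BT} has remained the best upper bound in terms of $n$ and $w$, even for $k=2$ and even for random codes.

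Locality alone cannot give a better exponent, since there are local codes that meet the Bravyi-Terhal bound in every dimension \cite{P23,WB24,LWH23}. We use in addition the algebra of translation-invariant codes. Haah \cite{H13} and Yoshida \cite{Y13} observed that the Frobenius map produces fractal operators, which create few excitations and are much sparser than the region they span. These operators close up into logical operators on special tori, for instance when the periods are powers of two. Our task is to exploit the same mechanism when the periods are arbitrary.

\subsection{Contributions}

Fix $w\geq5$. We prove in Theorem~\ref{thm:main} that every Abelian 2BGA code of weight $w$ with $k>0$ satisfies
\[d\leq(2^k\log n)^C\,n^{1-1/(w-2-\eta)},\]
where $C$ depends only on $w$ and $\eta>0$ is explicit. If both blocks have weight at least three, one can take $\eta=1-\log_43=0.2075\ldots$ If both blocks have even weight, the factor $2^k$ can be replaced by $k$, and by $1$ when $n$ is odd. In the even case with $w_b\geq4$, one can also take $\eta=\lfloor\log_2w_b\rfloor-1$.

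The gain is larger for typical boundary conditions. For random Generalised Bicycle codes with $n$ prime and even block weights, Theorem~\ref{thm:random} replaces $w-2$ by
\[Q=\frac{w_a-1}{\lfloor\log_2w_a\rfloor}+\frac{w_b-1}{\lfloor\log_2w_b\rfloor},\]
which is about $w/\log_2w$ for large $w$. The table below lists exponents $e$ for which $d\leq n^{e+o(1)}$.

\begin{center}
\begin{tabular}{c|c|c|c}
$(w_a,w_b)$ & bound \eqref{eq:BT} & all codes with $k=o(\log n)$ & random codes, $n$ prime\\
\hline
$(3,2)$ & $2/3$ & $0.660$ & --\\
$(3,3)$ & $3/4$ & $0.737$ & --\\
$(4,2)$ & $3/4$ & $14/19$ & $3/5$\\
$(4,4)$ & $5/6$ & $4/5$ & $2/3$\\
$(8,8)$ & $13/14$ & $11/12$ & $11/14$
\end{tabular}
\end{center}

These results are asymptotic, and we make no attempt to optimise $C$. We do not claim that the new exponents are optimal, and we do not decide whether codes with many logical qubits can meet \eqref{eq:BT}.

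\subsection{High-level overview of Theorem~\ref{thm:main}}

If the torus $\R^D/\Lambda$ is long in some direction, the Bravyi-Terhal slab across that direction is already smaller than \eqref{eq:BT}. Otherwise $\Lambda$ has a basis of vectors of length at most $L$, with $L$ not much larger than $n^{1/D}$. We then build a light logical operator in three steps.

First, we cut a non-trivial logical operator open and lay it out in $\Z^D$. Its syndrome lies along the cuts, and consists of $D$ patterns, each of which appears twice, shifted by a basis vector. The non-triviality of the operator depends only on the classes of these patterns modulo the checks. Using Cramer's rule, we arrange for each pattern to be a sum of few axis-parallel boxes.

Second, we show that a box in the $w_a-1$ variables of $a$ is congruent modulo $a$ to a pattern of density about $L^{-\alpha}$, where $\alpha>1$ as soon as $w_a\geq3$. Pushing the box onto a hyperplane would only give $\alpha=1$. The saving comes from an identity at one scale, which the Frobenius map repeats at all scales. For $a=1+x_1+x_2+x_3$, this identity is
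\[(1+x_1)(1+x_2)\equiv1+x_1x_2x_3\pmod{a,\ 1+x_1^2,\ 1+x_2^2},\]
which trades four terms for two. The dependence on $k$ arises in these first two steps.

Third, we find a light operator with the new, sparse syndrome. This is possible because in the layout of \cite{AGRSZ25} the polynomials $a$ and $b$ involve disjoint sets of variables. When $w_b=2$ only one block can be made sparse, and we compensate by using a basis that is stretched in the direction of $b$.

\subsection{Organisation of the paper}

Section~\ref{sec:codes} describes Abelian 2BGA codes in terms of Laurent polynomials. Section~\ref{sec:sparse} constructs sparse logical operators when $\Lambda$ has a short basis. Section~\ref{sec:bounds} derives the distance bounds for arbitrary and for random boundary conditions.


\section{Abelian Two-Block Group Algebra Codes}
\label{sec:codes}

Logarithms are in base $2$ unless indicated, and $\F$ is the algebraic closure of $\F_2$. The weight $|F|$ of a polynomial or group algebra element is its number of non-zero coefficients. The letter $C$ denotes a constant that depends only on $w$ and may change from one occurrence to the next.

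\subsection{Logical operators}

Let $\bA,\bB$ be the matrices of multiplication by $a,b\in\F_2[G]$. The associated code has parity-check matrices $\bH_X=[\bA\,|\,\bB]$ and $\bH_Z=[\bB^\intercal\,|\,\bA^\intercal]$. The kernel of $\bH_X$ consists of the pairs $(u,v)$ with $au+bv=0$, which we call logical operators. The row-space of $\bH_Z$ consists of the trivial ones, namely the pairs $(bh,ah)$. Inverting the group elements and swapping the blocks exchanges $\bH_X$ and $\bH_Z$. Hence
\[k=2\dim\F_2[G]/(a,b),\]
and $d$ is the least value of $|u|+|v|$ over the non-trivial logical operators.

If a block has weight one, then $k=0$. If a block vanishes and $k>0$, then $d=1$. We therefore assume that $k>0$ and $w_a\geq w_b\geq2$, and we put $r=w_a-1$, $s=w_b-1$ and $D=r+s$. By \cite[Section~4]{AGRSZ25}, we may suppose that
\[a=1+g_1+\dots+g_r,\qquad b=1+g_{r+1}+\dots+g_D,\]
where $g_1,\dots,g_D$ generate $G$. Indeed, passing to the subgroup that they generate preserves $d$ and divides $n$ and $k$ by the index, which can only strengthen the bounds of Theorem~\ref{thm:main}. We then have $G\cong\Z^D/\Lambda$, where
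\[\Lambda=\{(e_1,\dots,e_D)\in\Z^D\,|\,g_1^{e_1}\cdots g_D^{e_D}=1\},\qquad\det\Lambda=n.\]

\subsection{Zeros of a code}

\begin{definition}[Zeros]
A zero of the code is a character $\chi:G\to\F^\times$ whose linear extension satisfies $\chi(a)=\chi(b)=0$. Its field size $q$ is the cardinality of the field generated by its values. Its multiplicity $\mu$ is the dimension of the localisation of $\F[G]/(a,b)$ at the kernel of $\chi$.
\end{definition}

Since $k>0$, the ring $\F_2[G]/(a,b)$ has a maximal ideal, so a zero exists. When $w_a$ and $w_b$ are even, the trivial character is a zero. Let $n_2$ be the largest power of two dividing $n$. The field $\F_q$ is a quotient of $\F_2[G]/(a,b)$, and each local factor of $\F[G]$ has dimension $n_2$. Therefore
\begin{equation}
\label{eq:qmu}
q\leq2^{k/2},\qquad\mu\leq\min(k/2,n_2).
\end{equation}

Fix a zero $\chi$ and put $c_l=\chi(g_l)$. Following \cite{H13}, we work in the ring $\cA=\F[z_1^{\pm1},\dots,z_D^{\pm1}]$. We also write $x_1,\dots,x_r$ for the first $r$ variables and $y_1,\dots,y_s$ for the others. Let $\tau_l=1+z_l$ and
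\[a_\chi=1+\sum_{l\leq r}c_lz_l=\sum_{l\leq r}c_l\tau_l,\qquad b_\chi=1+\sum_{l>r}c_lz_l=\sum_{l>r}c_l\tau_l.\]
For any basis $\lambda_1,\dots,\lambda_D$ of $\Lambda$, the binomials $f_i=1+z^{\lambda_i}$ generate the kernel $I_\Lambda$ of the map $\cA\to\F[G]$, $z_l\mapsto g_l$.

The automorphism $g\mapsto\chi(g)g$ of $\F[G]$ preserves supports. It sends $a,b$ to the images of $a_\chi,b_\chi$, and the kernel of $\chi$ to the image of $\fm=(\tau_1,\dots,\tau_D)$. If $\cO$ denotes the localisation of $\cA$ at $\fm$, then $\mu$ is thus the length of $\cO/(a_\chi,b_\chi,f_1,\dots,f_D)$.

\begin{lemma}
\label{lem:descent}
Let $u,v\in\cA$ satisfy $a_\chi u+b_\chi v\in I_\Lambda$. If $(u,v)$ is not congruent modulo $I_\Lambda$ to a pair $(b_\chi h,a_\chi h)$, then $d\leq|u|+|v|$.
\end{lemma}

\textit{Proof:} Project $(u,v)$ to $\F[G]^2$ and undo the automorphism above. This gives a non-trivial logical operator with coefficients in $\F$ and weight at most $|u|+|v|$. Its components in an $\F_2$-basis of $\F$ are binary logical operators of no larger weight, and they cannot all be trivial. \qed


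\section{Sparse logical operators}
\label{sec:sparse}

In this section the zero $\chi$ is fixed, and we write $a,b$ for $a_\chi,b_\chi$. We begin with some facts about lattices and introduce the exponent that governs our bound.

\subsection{Lattices}

The dual lattice $\Lambda^*$ is the set of vectors whose inner product with every element of $\Lambda$ is an integer.

\begin{proposition}
\label{prop:lattices}
Let $L_1,\dots,L_D>0$ and $\cB=\prod_l[-L_l,L_l]$.
\begin{itemize}
\item[(a)] If $L_1\cdots L_D\geq\det\Lambda$, then $\cB$ contains a non-zero vector of $\Lambda$.
\item[(b)] If $v_1,\dots,v_D\in\Lambda$ are linearly independent, then $\Lambda$ has a basis of the form $\lambda_i=\sum_{j\leq i}t_{ij}v_j$ with $|t_{ij}|\leq1$.
\item[(c)] Either $\Lambda^*$ contains a vector $\xi\neq0$ with $|\xi_l|\leq1/L_l$ for all $l$, or $\Lambda$ has a basis inside $D^2\cB$.
\end{itemize}
\end{proposition}

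\textit{Proof:} Part (a) is Minkowski's theorem, and (b) is the usual triangular basis, see \cite{C59}. For (c), rescale the coordinates so that every $L_l$ equals $1$. If there is no such $\xi$, all non-zero dual vectors have Euclidean norm greater than $1$. Banaszczyk's transference theorem \cite{B93} states that the first minimum of $\Lambda^*$ times the last minimum of $\Lambda$ is at most $D$. So $\Lambda$ has $D$ independent vectors of norm at most $D$, and (b) applies. \qed

\subsection{Thinning exponents}

For an integer $N\geq0$, write $[N]_z=1+z+\dots+z^{N-1}$. If $R$ is a power of two, then $\tau_i^R=1+x_i^R$ and $\tau_i^{R-1}=[R]_{x_i}$ for $i\leq r$. Unless stated otherwise, degree means total degree, which is the same in the variables $x_i$ and in the variables $\tau_i$. Everything in this subsection applies equally to $b$, with $s$ in place of $r$.

\begin{definition}[Thinning exponent]
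\label{def:thinning}
Let $R\geq2$ be a power of two and let $1\leq\alpha\leq r$. For $J\subseteq\{1,\dots,r\}$, put $\Pi_J=\prod_{i\in J}\tau_i^{R-1}$. We say that $a$ has thinning exponent $\alpha$ in base $R$ if for every $J$ there is $\rho_J\in\F[x_1,\dots,x_r]$ such that
\[|\rho_J|\leq R^{r-\alpha},\qquad\deg\rho_J\leq(|J|+1)(R-1),\qquad\Pi_J\equiv\rho_J\pmod{a,\ \tau_i^R\ (i\in J)}.\]
\end{definition}

The property remains true if $\alpha$ is decreased. Only the sets with $r-\alpha<|J|<r$ need to be checked. Indeed, for $|J|\leq r-\alpha$ we can take $\rho_J=\Pi_J$. For $|J|=r$ we can take $\rho_J=0$, because $a\,\Pi_J/\tau_1\equiv c_1\Pi_J$ modulo the $\tau_i^R$.

\begin{proposition}
\label{prop:hamming}
If $c_1=\dots=c_r$, then $a$ has thinning exponent $\alpha=\lfloor\log w_a\rfloor$ in base $2$.
\end{proposition}

\textit{Proof:} Since $c_1+\dots+c_r=1$, the integer $r$ is odd and every $c_i$ equals $1$.

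We first record the tiling given by a Hamming code. Let $I\subseteq J$ with $|I|$ odd, and let $e\geq1$ be an integer with $2^e\leq|I|+1$. Define a linear map $\pi:\F_2^J\to\F_2^e$ by sending $2^e-1$ of the unit vectors indexed by $I$ to the distinct non-zero vectors, and all other unit vectors to zero. On the set formed by the origin and the unit vectors indexed by $I$, the map $\pi$ takes each value an odd number of times. The multilinear polynomial $\psi=\sum_{t\in\ker\pi}x^t$ therefore satisfies
\begin{equation}
\label{eq:tiling}
|\psi|=2^{|J|-e},\qquad\Big(1+\sum_{i\in I}x_i\Big)\psi\equiv\Pi_J\pmod{\tau_i^2\ (i\in J)}.
\end{equation}

Suppose that $J$ misses a single index $l$. Applying \eqref{eq:tiling} to the full index set with $e=\alpha$ gives $\tau_1\cdots\tau_r=a\psi+\sum_i\tau_i^2p_i$ for some polynomials $p_i$. Multiply by $a=\sum_i\tau_i$ and reduce modulo the $\tau_i^2$ with $i\in J$. We obtain $\tau_l^2(\Pi_J+\psi+ap_l)\equiv0$. As $\tau_l$ is not a zero divisor in this quotient, we may take $\rho_J=\psi$, which has weight $2^{r-\alpha}$ and degree at most $r=|J|+1$.

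Suppose now that $|J|=r-c$ with $2\leq c\leq\alpha-1$. Let $c'\in\{c,c+1\}$ be even, and choose $I\subseteq J$ of size $r-c'$. Then $|I|+1\geq2^\alpha-\alpha\geq2^{\alpha-1}$, so \eqref{eq:tiling} applies with $e=\alpha-1$. Modulo $a$ we have $1+\sum_{i\in I}x_i\equiv\sum_{i\notin I}x_i$, and we take $\rho_J=\psi\sum_{i\notin I}x_i$. Its degree is at most $|J|+1$. Its weight is at most $c'2^{r-c-\alpha+1}\leq2^{r-\alpha}$, since $c'\leq2^{c-1}$. \qed

From now on, let $\theta=1-\log_43=0.2075\ldots$

\begin{proposition}
\label{prop:trinomial}
If $c_1,\dots,c_r$ are not all equal, then $a$ has thinning exponent $1+\theta$ in base $R=q^2$.
\end{proposition}

\textit{Proof:} Here $r\geq2$, and we need only consider a set $J$ that misses a single index $l$. Choose $i\in J$ with $c_i\neq c_l$, and put $\gamma=c_i/c_l\in\F_q\setminus\{0,1\}$. Modulo the linear form $a'=c_i\tau_i+c_l\tau_l$ we have $x_l\equiv1+\gamma\tau_i$. Since $\gamma^q=\gamma$,
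\[x_i^{q+1}=1+(\tau_i+\tau_i^q)+\tau_i^{q+1},\qquad x_l^{q+1}\equiv1+\gamma(\tau_i+\tau_i^q)+\gamma^2\tau_i^{q+1}.\]
Hence $\tau_i^{q+1}$, which has four terms, is congruent modulo $a'$ to the trinomial
\[T=\frac{1+\gamma+\gamma x_i^{q+1}+x_l^{q+1}}{\gamma+\gamma^2}.\]
It follows that $\tau_i^{R-1}\equiv T^{q-1}$ modulo $a'$. The polynomial $T^{q-1}=T\,T^2\,T^4\cdots T^{q/2}$ has degree $R-1$ and weight at most $3^{\log q}=R^{1-\theta}$.

Finally, $a'\,\Pi_{J\setminus\{i\}}\equiv a\,\Pi_{J\setminus\{i\}}$ modulo the $\tau_j^R$ with $j\in J$. So we may take $\rho_J=T^{q-1}\Pi_{J\setminus\{i\}}$, whose weight is at most $R^{1-\theta}R^{r-2}$. \qed

\subsection{Codes whose lattice has a short basis}

On a torus with sides $L_x$ in the $x$-directions and $L_y$ in the $y$-directions, a slab contains of the order of $L_x^rL_y^s/L_x$ or $L_x^rL_y^s/L_y$ qubits. The next theorem raises the denominators to the power of the thinning exponents.

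\begin{theorem}
\label{thm:sparse}
Let $L_x,L_y\geq2$ and assume the following:
\begin{itemize}
\item The code has a zero of multiplicity $\mu$, at which $a$ and $b$ have thinning exponents $\alpha$ and $\beta$ in bases at most $R$.
\item The lattice $\Lambda$ has a basis inside $[-L_x,L_x]^r\times[-L_y,L_y]^s$.
\end{itemize}
Put $K=\mu R\log(L_xL_y)$. Then
\begin{equation}
\label{eq:sparse}
d\leq K^C\,L_x^rL_y^s\,\big(L_x^{-\alpha}+L_y^{-\beta}\big).
\end{equation}
If moreover $s=1$ and $L_x=L_y=L$, then
\begin{equation}
\label{eq:binomial}
d\leq K^C\,L^{D-1-\frac{\alpha-1}{r+\alpha}}.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:sparse}}

For a power of two $P$, we call \emph{$P$-box} a Laurent polynomial $z^e\prod_l[N_l]_{z_l}^P$. We call $e$ its offset and the $N_l$ its sides. Since $[N]_z^P=[N]_{z^P}$, its support is an axis-parallel box in a coset of $P\Z^D$. The first lemma cuts a logical operator open along few such boxes.

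\begin{lemma}
\label{lem:relation}
Let $\lambda_1,\dots,\lambda_D$ be a basis of $\Lambda$, let $f_i=1+z^{\lambda_i}$, and let $L_l\geq1$ satisfy $|\lambda_{il}|\leq L_l$ for all $i,l$. There are a power of two $P\leq2\mu^{D-2}$ and a relation
\begin{equation}
\label{eq:relation}
au+bv=\sum_{i=1}^Df_i\sigma_i
\end{equation}
in $\cA$ with the following properties.
\begin{itemize}
\item[(a)] If $au'+bv'=\sum_if_i\sigma_i'$ in $\cA$, with $\sigma_i'\equiv\sigma_i$ modulo $(a,b)$ for all $i$, then $d\leq|u'|+|v'|$.
\item[(b)] Each of $u,v,\sigma_1,\dots,\sigma_D$ is a linear combination of at most $(2P)^C$ $P$-boxes. Each of these boxes has $|e_l|\leq CPL_l$ and $N_l\leq4L_l$ for all $l$, and has $N_l\leq|\lambda_{1l}|+3$ for at least two indices $l$.
\end{itemize}
\end{lemma}

\textit{Proof:} We use two standard facts about a regular local ring of dimension $t$ with infinite residue field \cite[Theorems 14.13, 14.14, 16.5, 17.4 and 17.11]{M86}. First, given generators of a proper ideal $I$ of finite colength, $t$ sufficiently general linear combinations of them generate an ideal whose colength is the Hilbert-Samuel multiplicity of $I$. Second, if $t$ elements generate a proper ideal of finite colength, they form a regular sequence, and all relations among them are generated by the Koszul relations.

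\emph{Local data.} The ring $\cO/(a,b)$ is regular of dimension $D-2$. In it, the $f_i$ generate an ideal of colength $\mu$. This ideal contains the $\mu$-th power of the maximal ideal, so its Hilbert-Samuel multiplicity is at most $\mu^{D-2}$. Choose general $\F$-linear combinations $\phi_1,\dots,\phi_{D-2}$ of the $f_i$, and set
\[\fq=(a,b,\phi_1,\dots,\phi_{D-2})\cO,\qquad E=\cO/\fq.\]
Then $E$ has length at most $\mu^{D-2}$, and $(\phi_1,\dots,\phi_{D-2},f_1,f_2)$ is obtained from $(f_1,\dots,f_D)$ by an invertible matrix over $\F$. When $D=2$ there is nothing to choose and $E=\F$.

Let $P$ be the least power of two with $P\geq\mu^{D-2}$. The elements $\nu_l=\tau_l^P=1+z_l^P$ then lie in $\fq$. Let $\fn=(\nu_1^2,\dots,\nu_D^2)\cA$, and call a polynomial \emph{small} if its degree in each variable is less than $2P$. Since $\cA/\fn=\cO/\fn\cO$, every element of $\cO$ is congruent modulo $\fn\cO$ to a small polynomial.

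The element $f_1$ is nilpotent in $E$, so its annihilator $\fa\subseteq E$ is non-zero. By Nakayama's lemma, $\fa\neq f_2\fa$. Let $p$ be a small polynomial whose class lies in $\fa\setminus f_2\fa$. All of $pf_1,\nu_1,\dots,\nu_D$ belong to $\fq$. Hence there are small polynomials $u_j,v_j,t_{ji}$ such that the elements
\begin{equation}
\label{eq:rows}
p_j=au_j+bv_j+\sum_{i=1}^{D-2}t_{ji}\phi_i+\delta_{j0}\,pf_1\qquad(0\leq j\leq D)
\end{equation}
satisfy $p_0\in\fn$, and $p_j\in\nu_j+\fn$ for $j\geq1$.

\emph{The relation.} Write each monomial as $z^{e+Pe'}$ with $0\leq e_l<P$. Define $\F$-linear maps $F\mapsto\overline F$ and $\partial_1,\dots,\partial_D$ on $\cA$ by
\[\overline{z^{e+Pe'}}=z^e,\qquad\partial_l\,z^{e+Pe'}=z^e\,z_1^{Pe_1'}\cdots z_{l-1}^{Pe_{l-1}'}\,\frac{1+z_l^{Pe_l'}}{\nu_l}.\]
Telescoping gives $F=\overline F+\sum_l\nu_l\,\partial_lF$, and $\overline F=0$ whenever $F\in(\nu_1,\dots,\nu_D)$. Let $p_j'$ be obtained from \eqref{eq:rows} by replacing each $\phi_i$ with $\overline{\phi_i}$. It lies in $(\nu_1,\dots,\nu_D)$, so
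\[p_j=\sum_{l=1}^DT_{jl}\,\nu_l,\qquad\text{where }T_{jl}=\sum_{i=1}^{D-2}t_{ji}\,\partial_l\phi_i+\partial_lp_j'.\]
The $\nu_l$ form a regular sequence in $\cO$, so the coefficients of any relation among them lie in $\fm\cO$. As $p_j\in\nu_j+\fn$, it follows that $T_{jl}\equiv\delta_{jl}$ modulo $\fm$ for $j\geq1$.

Let $\Delta_j$ be the determinant of the $(D+1)\times D$ matrix $(T_{jl})$ with row $j$ deleted. Then $\Delta_0$ is a unit of $\cO$. By Cramer's rule $\sum_j\Delta_jT_{jl}=0$ for each $l$, and so $\sum_j\Delta_jp_j=0$. This reads
\begin{equation}
\label{eq:cramer}
a\sum_j\Delta_ju_j+b\sum_j\Delta_jv_j=\sum_{i=1}^{D-2}\Big(\sum_j\Delta_jt_{ji}\Big)\phi_i+\Delta_0\,p\,f_1.
\end{equation}
Expressing the $\phi_i$ in terms of the $f_i$ gives \eqref{eq:relation}.

\emph{Property (a).} By Lemma~\ref{lem:descent}, it suffices to rule out that $u'=bh+\sum_if_ih_i$ and $v'=ah+\sum_if_ih_i'$ for some $h,h_i,h_i'\in\cA$. In that case
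\[\sum_if_i(\sigma_i'+ah_i+bh_i')=0.\]
Rewrite this as a relation among $\phi_1,\dots,\phi_{D-2},f_1,f_2$. By \eqref{eq:cramer}, the coefficients of $f_1$ and $f_2$ have classes $\Delta_0p$ and $0$ in $E$. These $D$ elements form a regular sequence in $\cO$, so the relation is a combination of Koszul relations. The same two classes are therefore $f_2t$ and $f_1t$ for some $t\in E$. Thus $t\in\fa$ and $p\in f_2\fa$, contrary to the choice of $p$.

\emph{Property (b).} The map $\partial_l$ sends a monomial to a monomial times $[N]_{z_l}^P$, with $N=|e_l'|$. For the monomials of $\phi_i$ we have $N\leq L_l$. For those of $p_j'$, of which there are at most $(2P)^C$, we have $N\leq|\lambda_{1l}|+3$. Each term of a determinant $\Delta_j$ takes one factor from each column, so $\Delta_j$ is a combination of at most $(2P)^C$ $P$-boxes with $|e_l|\leq CPL_l$ and $N_l\leq4L_l$.

Column $l$ of $(T_{jl})$ is the sum of the vector $(\partial_lp_j')_j$ and of multiples of the $D-2$ vectors $(t_{ji})_j$, which do not depend on $l$. Expand $\Delta_j$ by multilinearity in the columns. The terms that use one of these $D-2$ vectors twice vanish. Every remaining term uses $(\partial_lp_j')_j$ for at least two indices $l$, which gives the two short sides. Multiplication by the small polynomials in \eqref{eq:cramer} preserves all these properties. \qed

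Next we make boxes sparse. Definition~\ref{def:thinning} does so at a single scale and with periodic boundary conditions. When it is iterated on a box of arbitrary shape, the errors are boxes of lower dimension, and these only cost logarithmic factors.

\begin{lemma}
\label{lem:boxes}
Suppose that $a$ has thinning exponent $\alpha$ in base $R$. Let $L\geq2$ and $B=\prod_{i=1}^r[N_i]_{x_i}$ with all $N_i\leq L$. Then $B$ is congruent modulo $a$, in $\F[x_1,\dots,x_r]$, to a polynomial $\tilde B$ with
\[\deg\tilde B\leq(r+1)RL,\qquad|\tilde B|\leq(R\log L)^C\,L^{r-\alpha}.\]
\end{lemma}

\textit{Proof:} Consider the products $\prod_{i\in J}[N_i]_{x_i}$ with $|J|\leq t$ and all $N_i\leq R^j$. Let $\omega(t,j)$ be the least integer such that each of them is congruent modulo $a$ to a polynomial of degree at most $(|J|+1)(R^j-1)$ and weight at most $\omega(t,j)$. Clearly $\omega(0,j)\leq1$ and $\omega(t,0)\leq1$.

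Take such a product with $|J|=t\geq1$ and $N_i\leq R^{j+1}$. Write $N_i=RN_i'+N_i''$ with $0\leq N_i''<R$, and put $B_I=\prod_{i\in I}[N_i']_{x_i}$ for $I\subseteq J$. We have
\[[N_i]_{x_i}=\tau_i^{R-1}[N_i']_{x_i}^R+x_i^{RN_i'}[N_i'']_{x_i},\qquad\tau_i^R[N_i']_{x_i}^R=1+x_i^{RN_i'}.\]
By Definition~\ref{def:thinning}, $\Pi_J\equiv\rho_J+\sum_{i\in J}\tau_i^Rh_i$ modulo $a$. Since $a$ and the $\tau_i^R$ are homogeneous in $\tau_1,\dots,\tau_r$, we can choose $\deg h_i\leq(t+1)(R-1)-R$. Expanding the product, we find that modulo $a$,
\[\prod_{i\in J}[N_i]_{x_i}\equiv\rho_JB_J^R+\sum_{i\in J}h_i\big(1+x_i^{RN_i'}\big)B_{J\setminus\{i\}}^R+\sum_{I\subsetneq J}\Big(\Pi_I\prod_{i\in J\setminus I}x_i^{RN_i'}[N_i'']_{x_i}\Big)B_I^R.\]
Replace each $B_I$ by its sparse representative at level $j$. On the right-hand side, every coefficient of $B_I^R$ has degree at most $(|I|+1)(R-1)+(t-|I|)(R^{j+1}-1)$. Adding $R(|I|+1)(R^j-1)$ shows that the result has degree at most $(t+1)(R^{j+1}-1)$, as required.

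Raising to the power $R$ preserves weights. The coefficient $\rho_J$ has weight at most $S=R^{r-\alpha}\geq1$, and the other coefficients have total weight at most $M=CR^r$. Hence
\[\omega(t,j+1)\leq S\,\omega(t,j)+M\,\omega(t-1,j),\]
and by induction $\omega(t,j)\leq(1+Mj)^tS^j$. We conclude by taking $t=r$ and the least $j$ with $R^j\geq L$. \qed

In the setting of Proposition~\ref{prop:hamming} with $w_a=2^\alpha$, the exponent $r-\alpha$ in this lemma is optimal. To see this, let $L$ be a power of two and $B=(\tau_2\cdots\tau_r)^{L-1}$. Modulo the $\tau_i^L$ we have $a^L\equiv0$, so $a^{L-1}\tilde B\equiv(\tau_1\cdots\tau_r)^{L-1}$. The right-hand side has weight $L^r$, while $|a^{L-1}|\leq L^\alpha$.

\vspace{0.15cm}
The last ingredient produces a light operator from a sparse syndrome. It is a standard property of tensor products, of the kind that underlies hypergraph product codes \cite{TZ14}.

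\begin{lemma}
\label{lem:filling}
Let $\cB_x\subset\Z^r$ and $\cB_y\subset\Z^s$ be the sets of integral points of two cubes, and let $X\subseteq\cB_x$ and $Y\subseteq\cB_y$. If $\sigma\in(a,b)$ is supported on $X\times Y$, then $\sigma=au+bv$ with $u$ supported on $\cB_x\times Y$ and $v$ supported on $X\times\cB_y$.
\end{lemma}

\textit{Proof:} Let $U\subset\F[x^{\pm1}]$ and $V\subset\F[y^{\pm1}]$ be the spaces of polynomials supported on $X$ and on $Y$. Put $U_0=U\cap(a)$ and $V_0=V\cap(b)$. The space $(U/U_0)\otimes(V/V_0)$ injects into
\[\big(\F[x^{\pm1}]/(a)\big)\otimes\big(\F[y^{\pm1}]/(b)\big)=\cA/(a,b),\]
so $\sigma\in U_0\otimes V+U\otimes V_0$. Now let $ah\in U_0$. The Newton polytope of $ah$ is the sum of those of $a$ and $h$, and $a$ has a non-zero constant term. Hence $h$ is supported on $\cB_x$. The same argument applies to $V_0$. \qed

\textit{Proof of Theorem~\ref{thm:sparse}:} Apply Lemma~\ref{lem:relation} to the given basis, and note that $2P\leq K^C$. Each $P$-box occurring in a $\sigma_i$ has the form $z^eB(x)^PB'(y)^P$. Use Lemma~\ref{lem:boxes} to replace $B$ by $\tilde B$ modulo $a$, and $B'$ by $\tilde B'$ modulo $b$. This gives $\sigma_i'\equiv\sigma_i$ modulo $(a,b)$.

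By \eqref{eq:relation}, the polynomial $\sigma=\sum_if_i\sigma_i'$ lies in $(a,b)$. It is a linear combination of at most $K^C$ translates of products $\tilde B(x)^P\tilde B'(y)^P$. It is therefore supported on a set $X\times Y$ with
\[|X|\leq K^CL_x^{r-\alpha},\qquad|Y|\leq K^CL_y^{s-\beta},\]
where $X$ and $Y$ lie in cubes of sides $K^CL_x$ and $K^CL_y$. Lemma~\ref{lem:filling} gives $\sigma=au'+bv'$ with $|u'|\leq K^CL_x^rL_y^{s-\beta}$ and $|v'|\leq K^CL_x^{r-\alpha}L_y^s$. Now \eqref{eq:sparse} follows from Lemma~\ref{lem:relation}(a).

We turn to \eqref{eq:binomial}, where $D=r+1$ and $b=1+y$. Put
\[W=L^{\frac{r+1}{r+\alpha}}\leq L,\qquad H=D!\,L^D/W^r\geq L.\]
Since $\det\Lambda\leq D!\,L^D$, Proposition~\ref{prop:lattices}(a) provides a non-zero $v_1\in\Lambda$ inside $[-W,W]^r\times[-H,H]$. Complete it to an independent family with vectors of the given basis. By Proposition~\ref{prop:lattices}(b), $\Lambda$ has a basis $\lambda_1,\dots,\lambda_D$ inside $[-DL,DL]^r\times[-DH,DH]$ such that the $x$-coordinates of $\lambda_1$ are at most $W$ in absolute value.

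Apply Lemma~\ref{lem:relation} to this new basis, and denote the substitution $y=1$ by a hat. We get $a\hat u=\sum_i\hat f_i\hat\sigma_i$. Of the two short sides of each box, at least one is in an $x$-direction, and it is at most $W+3$. By subdividing the other sides, we write each of $\hat u,\hat\sigma_i$ as a combination of at most $K^C(L/W)^{r-1}$ $P$-boxes $x^eB(x)^P$ with sides at most $4W$. In particular $|\hat u|\leq K^CL^{r-1}W$.

For each of these boxes, Lemma~\ref{lem:boxes} gives $B+\tilde B=ah$ with $\deg h\leq CRW$. Then $B^P+\tilde B^P=a\,(a^{P-1}h^P)$, and $|a^{P-1}h^P|\leq K^CW^r$. Summing over the boxes, we find $\sigma_i'=\hat\sigma_i+ah_i$ with
\[|\sigma_i'|\leq K^CL^{r-1}W^{1-\alpha},\qquad|h_i|\leq K^CL^{r-1}W.\]
Finally, set
\[u'=\hat u+\sum_i\hat f_ih_i,\qquad v'=\sum_i\frac{f_i+\hat f_i}{1+y}\,\sigma_i'.\]
Then $au'+bv'=\sum_if_i\sigma_i'$, and $\sigma_i'\equiv\sigma_i$ modulo $(a,b)$. The fractions are Laurent polynomials of weight at most $DH$. By Lemma~\ref{lem:relation}(a),
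\[d\leq K^CL^{r-1}W\,\big(1+HW^{-\alpha}\big).\]
Our choice of $W$ gives $HW^{-\alpha}=D!$ and $L^{r-1}W=L^{r-\frac{\alpha-1}{r+\alpha}}$, which proves \eqref{eq:binomial}. \qed


\section{Minimum distance bounds for Abelian 2BGA codes}
\label{sec:bounds}

We can now remove the assumption on the lattice. Recall that $\theta=1-\log_43$ and that $n_2$ is the largest power of two dividing $n$.

\begin{theorem}
\label{thm:main}
Consider an Abelian 2BGA code with parameters $[[2n,k,d]]$, $k>0$, and block weights $w_a\geq w_b\geq2$. Suppose that $w=w_a+w_b\geq5$. The following bounds hold with a constant $C$ that depends only on $w$.
\begin{itemize}
\item[(i)] Let $\eta=\theta$ if $w_b\geq3$, and $\eta=\theta/(w_a+\theta)$ if $w_b=2$. For any zero of the code, of field size $q$ and multiplicity $\mu$,
\[d\leq(q\mu\log n)^C\,n^{1-\frac1{w-2-\eta}}\leq(2^k\log n)^C\,n^{1-\frac1{w-2-\eta}}.\]
\item[(ii)] Suppose that $w_a$ and $w_b$ are even. Let $\eta=\lfloor\log w_b\rfloor-1$ if $w_b\geq4$, and $\eta=\frac{\lfloor\log w_a\rfloor-1}{w_a+\lfloor\log w_a\rfloor-1}$ if $w_b=2$. Then
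\[d\leq\big(\min(k,n_2)\log n\big)^C\,n^{1-\frac1{w-2-\eta}}.\]
\end{itemize}
\end{theorem}

In particular, a family of fixed weight $w\geq5$ with $d\geq n^{1-1/(w-2)-o(1)}$ must have $k=\Omega(\log n)$. If its block weights are even, then both $k$ and $n_2$ must grow polynomially with $n$.

\vspace{0.15cm}
To prove the theorem, it remains to treat the lattices that have no short basis. For these we use the slab argument of \cite{BT09,AGRSZ25}, which we restate in terms of a dual vector.

\begin{lemma}
\label{lem:slab}
If $\Lambda^*$ contains a vector $\xi\neq0$ with $\|\xi\|_\infty\leq1/L$, then $d\leq14\,n/L$.
\end{lemma}

\textit{Proof:} As $d\leq2n$, we may assume that $L>7$. The inner product with $\xi$ defines a non-zero homomorphism $G\to\R/\Z$ that sends each $g_l$ within $1/L$ of zero. Its image is thus cyclic of some order $N\geq L$. Divide the circle into $2\lfloor L/6\rfloor$ equal half-open arcs, whose common length lies between $3/L$ and $6/L$. The support of a stabilizer generator is mapped into an interval of length $2/L$, so it cannot meet two distinct arcs of the same parity.

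By the Cleaning Lemma \cite{BT09}, if a set of qubits supports no non-trivial logical operator, then every logical operator has an equivalent supported on its complement. Hence some non-trivial logical operator is supported on the arcs of one parity. Its restriction to each of these arcs is a logical operator, and one of the restrictions is non-trivial. An arc carries at most $2(6N/L+1)\,n/N\leq14\,n/L$ qubits. \qed

\textit{Proof of Theorem~\ref{thm:main}:} For (i), we work at the given zero. By Propositions~\ref{prop:hamming} and~\ref{prop:trinomial}, each block of weight at least three has thinning exponent $1+\theta$ in a base at most $q^2$. Here we use that a block covered by Proposition~\ref{prop:hamming} has even weight, hence weight at least four. A block of weight two has thinning exponent $1$ in base $2$. For (ii), we work at the trivial character. There the exponents are $\lfloor\log w_a\rfloor$ and $\lfloor\log w_b\rfloor$ in base $2$, and $\mu\leq\min(k,n_2)$ by \eqref{eq:qmu}.

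In both cases, the exponents $\alpha,\beta$ satisfy $\eta=\min(\alpha,\beta)-1$ if $w_b\geq3$, and $\eta=(\alpha-1)/(r+\alpha)$ if $w_b=2$. Put $L=n^{1/(D-\eta)}$ and apply Proposition~\ref{prop:lattices}(c) with every $L_l$ equal to $L$. If there is a short dual vector, Lemma~\ref{lem:slab} gives $d\leq14\,n/L$. Otherwise $\Lambda$ has a basis inside $[-D^2L,D^2L]^D$. We then apply \eqref{eq:sparse} if $w_b\geq3$, and \eqref{eq:binomial} if $w_b=2$, to obtain
\[d\leq(\mu R\log n)^C\,L^{D-1-\eta}=(\mu R\log n)^C\,n/L,\]
with $R=q^2$ in case (i) and $R=2$ in case (ii). Finally, $q\mu\leq2^k$ by \eqref{eq:qmu}. \qed

The worst case in this proof is a slightly elongated torus. A random torus is not elongated, so it benefits from the full strength of \eqref{eq:sparse}.

\begin{theorem}
\label{thm:random}
Fix even integers $w_a\geq w_b\geq2$, and let
\[Q=\frac{w_a-1}{\lfloor\log w_a\rfloor}+\frac{w_b-1}{\lfloor\log w_b\rfloor}.\]
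Let $G$ be cyclic of odd prime order $n$, and choose $g_1,\dots,g_D$ independently and uniformly in $G$. With probability at least $1-C/\log n$, the Generalised Bicycle code defined by $a=1+g_1+\dots+g_r$ and $b=1+g_{r+1}+\dots+g_D$ has block weights $w_a,w_b$, dimension $k\geq2$, and distance
\[d\leq(\log n)^C\,n^{1-1/Q}.\]
\end{theorem}

\textit{Proof:} With probability at least $1-C/n$, the elements $1,g_1,\dots,g_D$ are distinct. They then generate $G$, the block weights are as stated, and the trivial character is a zero of multiplicity $1$. By Proposition~\ref{prop:hamming}, the thinning exponents at this zero are $\alpha=\lfloor\log w_a\rfloor$ and $\beta=\lfloor\log w_b\rfloor$, in base $2$.

Put $M=(n\log n)^{1/Q}$, $L_x=M^{1/\alpha}$ and $L_y=M^{1/\beta}$, so that $L_x^rL_y^s=n\log n$. Since $Q\geq2$, we have $1<L_x,L_y\leq n$. Let $L_l=L_x$ for $l\leq r$ and $L_l=L_y$ for $l>r$.

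Identify $G$ with $\Z/n\Z$. Then $\Lambda^*=\Z^D+\Z\cdot\frac1n(g_1,\dots,g_D)$. A non-zero $\xi\in\Lambda^*$ with $|\xi_l|\leq1/L_l$ for all $l$ is congruent modulo $\Z^D$ to $\frac jn(g_1,\dots,g_D)$ for some $1\leq j<n$. For fixed $j$, the residues $jg_l$ are independent and uniform. So such a vector exists with probability at most
\[n\prod_{l=1}^D\frac{2n/L_l+1}{n}\leq\frac{3^D}{\log n}.\]
If there is none, Proposition~\ref{prop:lattices}(c) provides a basis to which \eqref{eq:sparse} applies, with sides $D^2L_x$ and $D^2L_y$. We conclude that $d\leq(\log n)^C\,n/M$. \qed


\end{document}
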